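# Fixing Approach to Ranked Network Flows: Few Arcs Make the K-th Best Flow Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking procedures obtain the K-th best integer flow as a best flow of a network in which up to K−1 capacities have been changed. We ask how many changes are needed. For linear costs and arbitrary integer capacities we show that it suffices to fix the flow on O(log K · log log K) arcs, or equivalently to change that many cost coefficients. Since log₂ K arcs may be necessary, the bound is tight up to the factor log log K. For rational data such a set of arcs is found in expected polynomial time, without ranking and without knowledge of K. For the fractional relaxation we obtain the tight order log K. No polylogarithmic bound holds for spanning trees.

## 1 Introduction

Ranking is a standard way to attack a hard problem through an easy one. Hamacher and Hüsselmann (1993) apply it to the max-ordering (MO) network flow problem, in which the largest of Q linear objectives is minimized. They list flows in the order of a weighted sum of the objectives until a stopping criterion holds. The list is produced by binary partition (Hamacher and Queyranne (1985)). Every split changes one capacity, so the K-th best flow appears as a best flow of a network with up to K−1 changed capacities.

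Later work has reduced the time and space needed by this procedure (Hamacher (1995), Sedeño-Noda and Espino-Martín (2013), Könen et al. (2022)). The present paper asks a different question: *how many arcs have to be touched to turn the K-th best flow into a best one?*

Let G = (V,E) be a digraph without loops; parallel arcs are allowed. Let X be the set of integer flows with respect to given integer supplies and integer bounds l ≤ u, and let $h(x)=\sum_{e\in E}w(e)x(e)$. The **rank** of x ∈ X is

$$K(x):=1+|\{y\in X: h(y)<h(x)\}|. \tag{1.1}$$

However ties are broken, the K-th flow of a ranking has rank at most K. A set F ⊆ E is a **fixing set** of x if

$$h(x)\le h(y)\quad\text{for all } y\in X \text{ which agree with } x \text{ on } F. \tag{1.2}$$

The **fixing number** φ(x) is the smallest size of a fixing set. Choosing one arc for each better flow gives φ(x) ≤ K(x)−1. We know of no better bound in terms of the rank in the literature.

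**Example 1.1:** Take two nodes, zero supplies and unit capacities. Let s parallel arcs of cost −1 lead from the first node to the second, and let x = 0. With one return arc of cost 0, we have K(x) = s+1 and φ(x) = 1. With s return arcs, the fixing number rises to s, but the rank rises to $\binom{2s}{s}$.

Our main result says that a large fixing number always forces a nearly exponential rank. In it, φ\*(x) is the fractional version of φ(x) defined in Section 2. Logarithms are to base 2.

**Theorem 1.2:** *There is an absolute constant c such that every integer flow x of rank K ≥ 2 satisfies*

a) $\varphi^*(x)\le c\log K$,

b) $\varphi(x)\le c\log K\cdot\log(2\varphi^*(x))$, *and hence* $\varphi(x)=O(\log K\cdot\log\log K)$.

Part a) is tight up to the constant. We have not been able to decide whether the factor log log K in b) can be removed. Our constants are large and have not been optimized.

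**Application 1:** *Inverse optimization.* Suppose a planner prefers a flow that is not optimal. By Lemma 2.1, correcting O(log K · log log K) cost coefficients makes this flow optimal, where K is its rank. The size of the network plays no role.

**Application 2:** *Negative cycles.* Take x = 0 and unit capacities. If τ ≥ 2 arcs are needed to meet all negative cycles of a digraph, then it has $2^{\Omega(\tau/\log\tau)}$ circulations with values in {0,1} and negative cost.

Section 2 relates the fixing number to earlier work, gives lower bounds and settles a special case exactly. Section 3 contains the main tool, a rounding theorem for fractional packings of negative cycles. Section 4 adapts it to general capacities. In Section 5 we prove Theorem 1.2 by an algorithm and return to MO flows.

## 2 Relation to Inverse Optimization, Lower Bounds and a Special Case

The incremental graph $G_x$ contains a forward copy $e^+$ of cost w(e) if x(e) < u(e), and a backward copy $e^-$ of cost −w(e) if x(e) > l(e). Cycles in digraphs are directed and simple. For a node set U, out(U) and in(U) are the sets of arcs leaving and entering U. We use the textbook facts on flows freely: decomposition, integrality, optimality conditions and the max-flow min-cut theorem (Ahuja et al. (1993)).

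**Lemma 2.1:** *For F ⊆ E the following are equivalent.*

a) *F is a fixing set of x.*

b) *Every negative cycle of $G_x$ contains a copy of an arc of F.*

c) *x can be made optimal in X by changing w on F only.*

**Proof:** Fixing an arc removes its copies from $G_x$. So a) and b) are equivalent by the negative cycle criterion.

If b) holds, there are node potentials giving nonnegative reduced cost to all copies of arcs outside F. Change the cost of each arc of F so that its reduced cost is 0. This gives c).

Finally, changing w on F adds the same constant to all flows agreeing with x on F. Hence c) implies a). □

Computing φ(x) is thus an inverse flow problem. It contains the feedback arc set problem and is NP-hard; see Güler and Hamacher (2010) for capacity inverse problems. Bérczi et al. (2022) study the parameterized complexity of formulation b).

Let D be a digraph with arc set A and arc costs. A **cover** is a function γ: A → [0,1] with γ(C) ≥ 1 for every negative cycle C. Its mass is γ(A). A **packing** μ gives weights $\mu_C\ge0$ to the negative cycles such that the *load*

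$$v(a):=\sum_{C\ni a}\mu_C$$

is at most 1 on every arc. Its value is $|\mu|:=\sum_C\mu_C$. By linear programming duality, the smallest mass of a cover equals the largest value of a packing. We call this number τ\*(D) and put $\varphi^*(x):=\tau^*(G_x)$.

**Example 2.2:**

a) Let G consist of s disjoint negative cycles with unit capacities, and let x = 0. Then $K(x)=2^s$ and φ(x) = φ\*(x) = s = log K(x).

b) Definitions (1.1) and (1.2) also make sense for spanning trees. Let x be a path of s edges of cost 1, and join its ends by s parallel edges of cost 0. Then K(x) = s²+1. A fixing set must contain all path edges or all parallel edges, so $\varphi(x)=\sqrt{K(x)-1}$.

c) Arrange 2s+1 nodes in a ring. Join each to its successor by one arc of cost −1 and s+1 arcs of cost +1, all of unit capacity, and let x = 0. A cycle is negative iff it uses at least s+1 cheap arcs. Weight 1/(s+1) on the cheap arcs gives φ\*(x) < 2, whereas φ(x) = s+1.

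Part b) shows that Theorem 1.2 does not extend to all polynomially solvable problems. Part c) is the gap known from length-bounded cuts (Baier et al. (2010)). The number of arcs needed to meet *all* cycles is bounded in terms of packings (Seymour (1995), Reed et al. (1996)), but c) shows that no such bound holds for negative cycles.

If costs play no role and all arcs are at their bounds, the question has an exact answer. The proof uses an exchange along a cut, a familiar device for directed feedback sets.

**Theorem 2.3:** *Let x(e) ∈ {l(e), u(e)} for all e ∈ E. Then there is a set F with |F| ≤ log |X| such that no other flow agrees with x on F.*

**Proof:** Each arc has at most one copy in $G_x$, and we identify the two. Let F be a smallest set meeting all cycles of $G_x$. By flow decomposition no other flow agrees with x on F.

Let I ⊆ F. We claim that $G_x$ has a (0,1)-circulation which is 1 on I and 0 on F∖I. Otherwise Hoffman's circulation theorem gives a node set U whose entering lower bounds exceed its leaving upper bounds. In particular,

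$$|\mathrm{out}(U)\setminus F|<|\mathrm{in}(U)\cap I|.$$

Then F′ := (F∖in(U)) ∪ out(U) is smaller than F. A cycle avoiding F′ never leaves U, hence never enters U, and therefore avoids F. So F′ meets all cycles, a contradiction.

The $2^{|F|}$ circulations obtained give different flows. □

In particular, in a bipartite graph with Φ perfect matchings, each perfect matching is the only one containing a suitable set of at most log Φ of its edges. To see this, replace each non-matching edge of F by an adjacent matching edge. For planar bipartite graphs this bound also follows from Pachter and Kim (1998).

The proof gives no control over the cost of the circulations. Obtaining this control is the subject of the next section.

## 3 Rounding Packings of Negative Cycles

In this section D = (N,A) is a digraph with costs c which contains a negative cycle. We fix a cover γ of mass k and a packing μ with load v. A *circulation* is an arc set with equal indegree and outdegree at every node. Note that

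$$|\mu|\le\sum_C\mu_C\gamma(C)=\sum_{a\in A}\gamma(a)v(a)\le k. \tag{3.1}$$

If |μ| is close to k, we want a single negative circulation carrying a constant share of the mass of γ. The load v is an average of circulations, but this is not enough: the negative ones among them may all carry little mass.

For Y ⊆ A let D(Y) arise from D by reversing the arcs of Y. We identify each arc with its reversal. Let $Y_0$ be a circulation of minimum cost −t < 0. Choose potentials such that the reduced costs are nonpositive on $Y_0$ and nonnegative elsewhere. Let d(a) be the absolute value of the reduced cost of a. Then

$$c(Y)=-t+d(Y\triangle Y_0)\quad\text{for every circulation } Y. \tag{3.2}$$

Since v has nonpositive cost, we also have

$$\sum_{a\notin Y_0}d(a)v(a)\le d(Y_0)=t. \tag{3.3}$$

Finally put p(a) := γ(a) for $a\notin Y_0$ and p(a) := 0 for $a\in Y_0$.

We first move part of the way from $Y_0$ towards a circulation of large mass. Such partial exchanges are used for budgeted matchings by Berger et al. (2011). Our additional difficulty is that flow conservation has to be restored afterwards.

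**Lemma 3.1:** *Let k ≥ 50000, |μ| ≥ k/2 and γ(Y₀) ≤ k/4. Then D(Y₀) contains an arc set P with*

$$d(P)\le t/3\qquad\text{and}\qquad p(P)\ge k/510$$

*which is a union of arc-disjoint cycles or a simple path with distinct ends.*

**Proof:** By integrality, v is the expectation of a random circulation Y. We have $\mathbb E\,d(Y\triangle Y_0)\le t$ by (3.2), and $\mathbb E\,p(Y)\ge|\mu|-\gamma(Y_0)\ge k/4$ by (3.1). Hence some Y satisfies

$$p(Y)-\frac{k}{8t}\,d(Y\triangle Y_0)\ge\frac k8 .$$

Thus p(Y) ≥ k/8. Since p(Y) ≤ k, also $d(Y\triangle Y_0)\le7t$.

Decompose $Y\triangle Y_0$ into cycles of $D(Y_0)$. List its arcs cycle by cycle, each cycle in its natural order. Cut the list into blocks as follows: whenever the next arc would raise the d-weight of the current block above t/3, discard this arc and start a new block.

A discarded arc and the block before it together weigh more than t/3. So at most 20 arcs are discarded, each with p ≤ 1, and there are at most 21 blocks.

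Each block consists of at most three parts: a path, a union of whole cycles, and another path. One of these at most 63 parts has p-weight at least (k/8−20)/63 ≥ k/510. □

Call U ⊆ N a **thin cut** if v(out(U)) ≤ 5 and each of the subgraphs induced by U and N∖U has γ-mass at least 10.

**Lemma 3.2:** *Suppose there is no thin cut. Let P be a simple path in D(Y₀) with distinct ends, d(P) ≤ t/3 and p(P) ≥ 88. Then there is a negative circulation Y with γ(Y) ≥ p(P)/4.*

**Proof:** Let P lead from α to ω. Let P′ be its shortest initial part and P″ its shortest final part of p-weight at least 10. Both weigh less than 11, so they have no node in common.

Put $W:=Y_0\triangle P$. In D(W) give an arc a the capacity κ(a) := 1 if a ∈ W, and κ(a) := v(a) otherwise.

Let U contain all nodes of P″ and no node of P′. Since U is not thin, v(out(U)) > 5. Since W carries one unit of flow from α ∉ U to ω ∈ U,

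$$|W\cap\mathrm{in}(U)|-|W\cap\mathrm{out}(U)|=1,$$

where in and out refer to D. The capacity leaving U in D(W) is therefore

$$v(\mathrm{out}(U)\setminus W)+|W\cap\mathrm{in}(U)|\ \ge\ v(\mathrm{out}(U))+1\ >\ 6 .$$

Hence D(W) carries a flow of value 6 from the nodes of P″ to the nodes of P′.

Define lengths

$$\ell(a):=\begin{cases}d(a)/t&\text{if } a\notin P,\\ p(a)/p(P)&\text{if } a\in P.\end{cases}$$

Outside P the sets W and $Y_0$ agree. So by (3.3) the arcs outside P contribute at most 2 to $\sum_a\kappa(a)\ell(a)$. The arcs of P contribute at most 1. Decomposing the flow of value 6, we find a path S in D(W) from P″ to P′ with ℓ(S) ≤ 1/2.

In D(W) the path P is reversed. We can thus walk from ω back along P″ to the start of S, follow S, and continue back along P′ to α. This walk contains a simple path R from ω to α.

Then Y := W△R is a circulation with $Y\triangle Y_0=P\triangle R$. Moreover,

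$$d(P\triangle R)\le d(P)+d(S\setminus P)\le t/3+t/2<t,$$

so Y is negative by (3.2). Every arc of P∖R outside $Y_0$ belongs to Y. Therefore

$$\gamma(Y)\ge p(P)-p(P')-p(P'')-p(S\cap P)\ge p(P)/2-22\ge p(P)/4. \qquad\square$$

Thin cuts are handled by induction. The additive term in the following theorem pays for the cycles lost at a cut.

**Theorem 3.3:** *Let β := 10⁻⁵, and let D contain a negative cycle. For every cover γ and every packing μ there is a negative circulation Y with*

$$\gamma(Y)\ \ge\ \beta\,\bigl(2|\mu|-\gamma(A)\bigr)+\tfrac12 .$$

**Proof:** We use induction on |N|. Put σ := 2|μ| − k. If βσ ≤ 1/2, any negative cycle will do, since γ is a cover. So let σ > 50000. Then |μ| > k/2, and k ≥ σ by (3.1).

*Case 1: There is a thin cut U.* Let $D_1,D_2$ be the subgraphs induced by U and N∖U. Restrict γ to $D_i$, and restrict μ to the cycles inside $D_i$. Let $\sigma_i$ be the corresponding value of σ.

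Every cycle meeting both sides uses an arc of out(U), so these cycles have total weight at most 5. Hence

$$\sigma_1+\sigma_2\ge\sigma-10 .$$

Since |μ| > 5, at least one side, say $D_1$, contains a negative cycle.

If $D_2$ contains one too, apply the induction hypothesis to both sides. The union of the two circulations is negative and has mass at least β(σ−10)+1 ≥ βσ+1/2.

Otherwise $\sigma_2\le-10$, because $D_2$ has mass at least 10 and an empty packing. Then $\sigma_1\ge\sigma$, and the circulation obtained in $D_1$ suffices.

*Case 2: There is no thin cut.* As 2βk ≥ βσ+1/2, it is enough to reach mass 2βk. If $\gamma(Y_0)>k/4$, take $Y_0$. Otherwise take P from Lemma 3.1; it satisfies p(P) ≥ k/510 > 88.

If P is a union of cycles, then $Y_0\triangle P$ is negative by (3.2) and has mass at least p(P). If P is a path, Lemma 3.2 applies. In both cases the mass is at least k/2040 ≥ 2βk. □

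## 4 Passing from Circulations to Network Flows

If l(e) < x(e) < u(e), then $G_x$ contains the cycle $\{e^+,e^-\}$, which does not change the flow. Hamacher and Hüsselmann (1993) meet this cycle when computing a second best flow, and exclude it by considering proper cycles. We have to exclude it as well. Otherwise a circulation could collect its mass on such cycles, and the number of negative circulations would not be bounded in terms of K(x).

Call a set T of arcs of $G_x$ a **trace** if it has negative cost and can be partitioned into closed trails in which the two copies of an arc are never cyclically consecutive. A trace may still contain both copies of an arc.

**Lemma 4.1:** *Let H be a subgraph of $G_x$ and k > 0. Let γ be a cover of H of mass at most k, and let τ\*(H) ≥ 3k/4. Then H contains a trace T with γ(T) ≥ βk/2.*

**Proof:** We build a digraph D. For each arc a of H take two new nodes a′, a″ and an arc (a′,a″) with the cost and γ-value of a. Add an arc (a″,b′) of cost 0 and γ-value 0 whenever b starts at the head of a and is not the opposite copy of a.

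A negative cycle of D corresponds to a negative closed trail of H, which contains a negative cycle of H. So γ is a cover of D.

A cycle of H containing both copies of an arc has length two and cost 0. Hence every negative cycle of H lifts to D. A maximum packing μ of H then lifts to a packing of D, because the load of (a″,b′) is at most that of a.

Since 2|μ| − k ≥ k/2, Theorem 3.3 gives a negative circulation of D of mass at least βk/2. Its arcs of the form (a′,a″) define the required trace. □

**Lemma 4.2:** *If K := K(x) ≥ 2, then $G_x$ contains at most $K^{13}$ traces.*

**Proof:** For a trace T put $z(e):=[e^+\in T]-[e^-\in T]$. Then x+z ∈ X and h(z) < 0, so z takes at most K−1 values. Fix one of them.

Let $E_0:=\{e: l(e)<x(e)<u(e)\}$. Let B be the undirected graph with edge set $\operatorname{supp}z\cup E_0$, and let r be its cyclomatic number. We first show

$$2^r\le4K^2. \tag{4.1}$$

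Let Z be the set of integer vectors z′ which satisfy flow conservation with zero supplies and

- z′(e) ∈ {0, z(e)} on supp z,
- |z′(e)| ≤ 1 on $E_0\setminus\operatorname{supp}z$,
- z′(e) = 0 elsewhere.

Then x+Z ⊆ X. The map z′ ↦ z−z′ is an involution of Z, and at least one of z′ and z−z′ has negative cost. Hence |Z| ≤ 2K.

The graph B has $2^r$ edge sets in which all degrees are even. Orienting each along closed trails gives $2^r$ different vectors $\eta\in\{0,\pm1\}^E$ satisfying flow conservation. By integrality, (z+η)/2 can be rounded up or down in each component to an integer vector z′ satisfying flow conservation. Then z″ := z+η−z′ is such a rounding too, and both lie in Z. The pair (z′,z″) determines η. Thus $2^r\le|Z|^2$, which proves (4.1).

Given z, the trace T is determined by the set E(T) of arcs having a copy in T. This is an edge set of B. It has no node of degree one, because a trail would have to turn back at such a node.

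Hence E(T) lies in the graph obtained from B by repeatedly deleting nodes of degree at most one. A component of this graph with cyclomatic number $r_i$ is either a cycle or a subdivision of a graph of minimum degree at least three. In the second case the subdivided graph has at most $3(r_i-1)$ edges. So all edges fall into at most 3r paths and cycles, each of which is contained in E(T) or disjoint from it.

Altogether there are at most $(K-1)2^{3r}\le64K^7\le K^{13}$ traces. □

## 5 Fixing Ranked Flows and MO Flows

Our algorithm needs nearly optimal covers. Since K may be exponentially large, we compute them without listing cycles, by a standard projected subgradient method. Statements on running time assume rational data. For the bounds of Theorem 1.2 the existence of the covers is enough.

**Lemma 5.1:** *For a digraph H with rational costs, a cover of mass at most (9/8)τ\*(H) can be computed in polynomial time.*

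**Proof:** Let H have n nodes and m arcs, and put ε := 1/30. If there is no negative cycle, take γ = 0. Otherwise τ\*(H) ≥ 1.

A given $\gamma\in[0,1]^m$ is tested as follows. Round it down to multiples of ε/n. By dynamic programming, search for a closed walk with at most n arcs, negative cost and rounded weight below 1−2ε. If there is one, it contains a negative cycle C with γ(C) < 1−ε. If there is none, every negative cycle has γ(C) ≥ 1−2ε, and we *accept* γ.

For s = ε, 2ε, … let $\Gamma_s$ be the set of vectors in $[0,1]^m$ of mass at most s. Start with γ = 0. While the test returns a cycle C, add ε/n to γ on C and take the Euclidean projection onto $\Gamma_s$. Pass to the next s after more than nm/ε² steps. A projection multiplies the common denominator by an integer of size O(m), so all numbers have polynomial length.

Suppose $\Gamma_s$ contains a cover. The squared distance to it is at most m initially, and each step lowers it by at least 2ε²/n − ε²/n = ε²/n. So some γ is accepted with s ≤ τ\*(H)+ε ≤ (1+ε)τ\*(H). Then min{1, γ/(1−2ε)} is a cover of mass at most (31/28)τ\*(H). □

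Rounding a single cover in the usual way (Lovász (1975)) would fix O(φ\*(x) log K) arcs. We do better by changing the cover as soon as a clearly lighter one exists.

**Fixing Algorithm for Network Flows**

**Input:** x ∈ X

**Output:** F, a fixing set of x

(1) Put F := ∅ and $H:=G_x$. Compute a cover γ of H by Lemma 5.1.

(2) Let k be the mass of γ. **If** k = 0, output F and stop.

(3) **Repeat**

  a) draw an arc a with probability γ(a)/k, independently of earlier draws;

  b) add the underlying arc of G to F and remove its copies from H;

  c) compute a cover γ′ of H by Lemma 5.1

**until** γ′ has mass at most 7k/8.

(4) Put γ := γ′ and go to (2).

**Theorem 5.2:** *Let K := K(x) ≥ 2. Then φ\*(x) = O(log K). The Fixing Algorithm returns a fixing set of expected size O(log K · log(2φ\*(x))). For rational data its expected running time is polynomial in the input size.*

**Proof:** When the algorithm stops, H has no negative cycle. So F is a fixing set by Lemma 2.1.

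Call one execution of Step (3) a *phase*, and condition on everything before it. Suppose the phase has not ended after j ≥ 1 draws. Then

$$\tau^*(H)>\tfrac89\cdot\tfrac78\,k>\tfrac34\,k .$$

The restriction of γ to H is still a cover and has mass at most k. By Lemma 4.1, H contains a trace T with γ(T) ≥ βk/2. No arc of T has been drawn.

A fixed trace of this mass escapes j draws with probability at most $e^{-\beta j/2}$. By Lemma 4.2 the phase therefore lasts longer than j draws with probability at most $K^{13}e^{-\beta j/2}$. Its expected length is at most

$$\sum_{j\ge0}\min\{1,K^{13}e^{-\beta j/2}\}\ \le\ L:=1+\frac2\beta\,(13\ln K+1)=O(\log K).$$

After the first phase,

$$\tau^*(H)\le\tfrac78\cdot\tfrac98\,\varphi^*(x)=\tfrac{63}{64}\,\varphi^*(x).$$

A draw removes at most two arcs, so it lowers τ\*(H) by at most 2. The first phase thus always takes at least φ\*(x)/128 draws. Hence φ\*(x) ≤ 128L.

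Every phase starts with k ≥ 1. The first starts with k ≤ (9/8)φ\*(x), and each multiplies k by at most 7/8. So there are O(log(2φ\*(x))) phases, each of expected length at most L. This bounds the expected size of F.

Each draw takes polynomial expected time, and log K ≤ log |X| is polynomial in the input size. □

Theorem 1.2 follows, since some outcome of the algorithm is no larger than the expectation.

We finally return to the MO problem of minimizing $g(x)=\max_q w^q x$ over X. Let $w=\sum_q\lambda_qw^q$ be a convex combination of the individual costs. The Ranking Algorithm of Hamacher and Hüsselmann (1993) lists $x_1,x_2,\dots$ in the order of h. It stops at the first index K with $\min_{j<K}g(x_j)\le h(x_K)$, or with K = |X|+1 if there is none. It returns an MO-optimal flow from $x_1,\dots,x_{K-1}$.

**Theorem 5.3:** *Let K be the stopping index of the Ranking Algorithm.*

a) *The returned MO-optimal flow is a minimum cost flow for a cost vector which differs from $\sum_q\lambda_qw^q$ on O(log K · log log K) arcs.*

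b) *Suppose all flows are (0,1)-valued and h has no ties. Then each of $x_1,\dots,x_{K-1}$ is the unique best flow in one of the networks obtained by fixing O(log K · log log K) arcs at 0 or 1.*

c) *If x ∈ X and h(x) is at most the optimal MO value, then $K\ge2^{\varphi^*(x)/c}$, with c as in Theorem 1.2.*

**Proof:** Each of $x_1,\dots,x_{K-1}$ has rank less than K. So a) and b) follow from Theorem 1.2 and Lemma 2.1.

For c), the stopping criterion can hold only if $h(x_K)$ is at least the optimal MO value. All flows better than x therefore come before index K, and K ≥ K(x). If K(x) = 1, then φ\*(x) = 0. Otherwise apply Theorem 1.2 a). □

The family of networks in b) has size $|E|^{O(\log K\log\log K)}$, so it does not give a faster sequential procedure. In contrast to binary partition, however, it can be written down from the network and K alone, before any cost is known, and its members can be solved independently. By Lemma 5.1, the exponent in c) can be approximated in polynomial time before the ranking is started.

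It remains open whether φ(x) = O(log K(x)) for all flows. We know of no example that violates even φ(x) ≤ log K(x).

## 6 Literature

Ahuja, R.K., Magnanti, T.L. and Orlin, J.B.: "Network Flows: Theory, Algorithms, and Applications", Prentice Hall (1993).

Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H. and Skutella, M.: "Length-Bounded Cuts and Flows", ACM Transactions on Algorithms 7 (2010).

Bérczi, K., Göke, A., Mendoza-Cadena, L.M. and Mnich, M.: "Resolving Infeasibility of Linear Systems: A Parameterized Approach", arXiv:2209.02017 (2022).

Berger, A., Bonifaci, V., Grandoni, F. and Schäfer, G.: "Budgeted Matching and Budgeted Matroid Intersection via the Gasoline Puzzle", Mathematical Programming 128 (2011), 355-372.

Güler, Ç. and Hamacher, H.W.: "Capacity Inverse Minimum Cost Flow Problem", Journal of Combinatorial Optimization 19 (2010), 43-59.

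Hamacher, H.W.: "A Note on K Best Network Flows", Annals of Operations Research 57 (1995), 65-72.

Hamacher, H.W. and Hüsselmann, C.: "Ranking Approach to Max-Ordering Combinatorial Optimization and Network Flows", Preprint 246, Fachbereich Mathematik, Universität Kaiserslautern (1993).

Hamacher, H.W. and Queyranne, M.: "K Best Solutions to Combinatorial Optimization Problems", Annals of Operations Research 4 (1985), 123-143.

Könen, D., Schmidt, D. and Spisla, C.: "Finding All Minimum Cost Flows and a Faster Algorithm for the K Best Flow Problem", arXiv:2105.10225 (2022).

Lovász, L.: "On the Ratio of Optimal Integral and Fractional Covers", Discrete Mathematics 13 (1975), 383-390.

Pachter, L. and Kim, P.: "Forcing Matchings on Square Grids", Discrete Mathematics 190 (1998), 287-294.

Reed, B., Robertson, N., Seymour, P. and Thomas, R.: "Packing Directed Circuits", Combinatorica 16 (1996), 535-554.

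Sedeño-Noda, A. and Espino-Martín, J.J.: "On the K Best Integer Network Flows", Computers & Operations Research 40 (2013), 616-626.

Seymour, P.D.: "Packing Directed Circuits Fractionally", Combinatorica 15 (1995), 281-288.
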